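\documentclass[a4paper,UKenglish]{lipics-v2019}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ntl}{\mathbin{\mathrm{U}}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Stop}{\mathsf{Stop}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\Rec}{\mathsf{Rec}}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{Time-Bounded Model Checking Is Undecidable for a Fixed Non-Markovian Quantum System}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Model Checking Non-Markovian Quantum Systems}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
Xu, Mei, Guan and Yu showed that, under Schanuel's conjecture, time-bounded signal temporal logic (STL) is decidable over quantum continuous-time Markov chains. They asked how to extend their method to non-Markovian models. We prove that no general extension exists. Exact model checking of time-bounded STL with polynomial signals is undecidable for one fixed system: three two-level atoms at positions $0$, $1$ and $1+\sqrt2$, sharing one excitation with a waveguide of quadratic dispersion. The result is unconditional and holds in an arbitrarily short time window. It extends to every polynomial dispersion of even degree with positive leading coefficient, under an irrationality condition on the positions. For a waveguide without dispersion, with one excitation and algebraic parameters, the same logic is decidable under Schanuel's conjecture.
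\end{abstract}

\section{Introduction}
The state of a small open quantum system is a density operator $\rho(t)$ on a finite-dimensional Hilbert space. If the environment never returns what it receives, the state obeys Lindblad's master equation
\begin{equation}\label{eq:lind}
\rho'(t)=\mathcal{L}(\rho(t)).
\end{equation}
Many environments do return it. A photon emitted into a waveguide can be absorbed later by the same atom or by a neighbour. The vector $c(t)$ of atomic amplitudes then obeys an equation with a \emph{memory kernel} $\mathbf{G}$,
\begin{equation}\label{eq:memory}
c'(t)=-\imath\mathbf{H}c(t)-\int_0^t\mathbf{G}(t-s)\,c(s)\,\dd s .
\end{equation}
Such \emph{non-Markovian} equations are the standard description of emitters near a photonic band edge~\cite{JoQ94}. They also describe atoms that emit matter waves~\cite{VPC08}, which have been realised in the laboratory~\cite{KSP+18}. In both cases the frequency of the field is quadratic in the wave number.

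Xu, Mei, Guan and Yu~\cite{XMGY21} began the model checking of Eq.~\eqref{eq:lind}, under the name of quantum continuous-time Markov chains (QCTMCs). Their specifications are formulas of signal temporal logic (STL)~\cite{MaN04}, with polynomial signals and bounded time intervals. They decide these formulas by isolating the real roots of exponential polynomials, assuming Schanuel's conjecture. Later work treated continuous stochastic logic~\cite{XMG+22} and repeated reachability~\cite{JFX+23} over the same model. The first question left open in~\cite{XMGY21} is how to verify the non-Markovian models that occur in practice.

There were reasons to expect a positive answer. Bounding the time horizon restores decidability to several real-time verification problems~\cite{ORW09}. Broad classes of non-Markovian evolutions can be approximated on bounded intervals~\cite{Tri22}. Undecidability in quantum theory typically comes from a many-body Hamiltonian designed to run a Turing machine~\cite{CPW15}, or from unboundedly long sequences of choices between operations~\cite{LiY14}. A few atoms in a waveguide have neither feature.

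Nevertheless, the answer is negative. We make three contributions.
\begin{enumerate}
\item Exact model checking of time-bounded STL is undecidable for a fixed system of three atoms in a waveguide with quadratic dispersion (Example~\ref{ex:main} and Theorem~\ref{thm:main}). Its Hamiltonian is time-independent, its parameters are algebraic, and its reduced state is a $4\times4$ matrix. The formula is the only input. Three nested until operators and an arbitrarily short horizon suffice, and no conjecture is used.
\item The system needs no tuning. Let the dispersion be any polynomial of even degree $d\ge2$ with positive leading coefficient. The same theorem holds for every nonzero coupling and every detuning, provided that $|(x_3-x_1)/(x_2-x_1)|^{d/(d-1)}$ is irrational. Here $x_1,x_2,x_3$ are the positions of the atoms, and the first atom is initially excited.
\item Memory alone does not cause undecidability. Without dispersion the memory is a pure delay. For one excitation and algebraic parameters, time-bounded STL is then decidable under Schanuel's conjecture, for any number of atoms (Theorem~\ref{thm:delay}).
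\end{enumerate}

The proof starts from the fact that the fastest components of a dispersive wave arrive first. As $t\to0$, the coherences between the atoms therefore oscillate ever faster and shrink like a power of $t$. Sampling one coherence at the zero phases of another gives an irrational rotation, and their size gives a slowly varying real parameter. We encode a solution of a Diophantine system in the digits of that parameter. A temporal formula checks the digits against an arithmetic progression that it finds in the rotation.

Several ideas come from earlier work. Richardson~\cite{Ric68} and Laczkovich~\cite{Lac03} encoded Diophantine problems in one real variable, using nested sines, which our signals do not provide. Reading the value of a polynomial from the digits of a power goes back to Matiyasevich and Robinson~\cite{MaR75}. Karimov, Kelmendi, Ouaknine and Worrell~\cite{KKOW25} used visits of an orbit to a target to certify integrality, with a set of initial points and unbounded time. Lattice points near a curve are known to form progressions where the slope is close to a rational~\cite{Hux96}. The decidability proof adapts the arguments of~\cite{COW16,GuY22,XMGY21}.

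\subparagraph{Organisation}
Section~\ref{S2} fixes notation and lists the number theory we use. Sections~\ref{S3} and~\ref{S4} present the model and the logic. Section~\ref{S5} encodes Diophantine equations in one real number, and Section~\ref{S6} proves undecidability. Section~\ref{S7} treats waveguides without dispersion. Section~\ref{S8} discusses what remains open.

\section{Preliminaries}\label{S2}
\subsection{Notation}
We use Dirac notation and write $\imath$ for the imaginary unit and $\A$ for the field of algebraic numbers. The distance from a real number $x$ to the nearest integer is $\|x\|$, and $x\equiv y$ means $x-y\in\mathbb{Z}$. Convolution is $(f*h)(t)=\int_0^t f(t-s)h(s)\,\dd s$.

We write $f\asymp h$ if $f=O(h)$ and $h=O(f)$. Implied constants may depend on the quantum system, on the Diophantine system and on a fixed solution of it. The reduction never needs to compute them.

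\subsection{Number Theory}
\begin{theorem}[Davis, Putnam, Robinson and Matiyasevich~\cite{Mat93}]\label{thm:h10}
It is undecidable whether a finite system of polynomial equations with integer coefficients and degree at most two has an integer solution.
\end{theorem}
The degree bound is obtained by introducing a new unknown for each product.

\begin{lemma}[{see~\cite[Chapters~III, X and~XI]{HaW08}}]\label{lem:approx}
The following hold.
\begin{enumerate}
\item For real $\alpha$ and $0<\delta<1$, some integer $1\le m\le1/\delta$ satisfies $\|m\alpha\|\le\delta$.
\item For irrational $\theta$, there are arbitrarily large integers $R$ such that $\|m\theta\|>1/(2R)$ for all $1\le m<R$, namely the denominators of its convergents.
\item Let $p'/q'$ and $p''/q''$ be neighbours among the reduced fractions with denominator at most $Q$. Their distance is $1/(q'q'')$, and $q'+q''>Q$.
\end{enumerate}
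\end{lemma}

The next two statements are needed only in Section~\ref{S7}.

\begin{theorem}[{Lindemann--Weierstrass~\cite[Theorem~1.4]{Bak75}}]\label{thm:lw}
Exponentials of distinct algebraic numbers are linearly independent over $\A$.
\end{theorem}

\begin{conjecture}[Schanuel]\label{conj}
If $\lambda_1,\dots,\lambda_m\in\mathbb{C}$ are linearly independent over $\mathbb{Q}$, then at least $m$ of the numbers $\lambda_j,\ee^{\lambda_j}$ are algebraically independent.
\end{conjecture}

\section{Waveguide Systems}\label{S3}
Consider $K$ two-level atoms at distinct points $x_1,\dots,x_K$ of a line, with lowering operators $S_j$. They are coupled to a bosonic field with annihilation operators $b_k$ and dispersion $\omega(k)$, through the Hamiltonian
\[
\Delta\sum_j S_j^\dag S_j+\int\omega(k)\,b_k^\dag b_k\,\dd k
+\frac{g}{\sqrt{2\pi}}\sum_j\int\bigl(\ee^{\imath kx_j}S_j^\dag b_k+\ee^{-\imath kx_j}S_jb_k^\dag\bigr)\dd k .
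\]
Initially atom~$1$ is excited, the other atoms are not, and the field is empty. The number of excitations is conserved. Let $c_j(t)$ be the amplitude of the excitation being on atom~$j$. Eliminating the field amplitudes from the Schr\"odinger equation gives the following instance of Eq.~\eqref{eq:memory}, which we take as the definition.

\begin{definition}\label{def:system}
A \emph{dispersive waveguide system} consists of distinct reals $x_1,\dots,x_K$, reals $g\ne0$ and $\Delta$, and a real polynomial $\omega(k)=\sum_{i=0}^d\omega_ik^i$ of even degree $d\ge2$ with $\omega_d>0$. Its amplitudes satisfy $c(0)=\ket{1}$ and
\begin{equation}\label{eq:volterra}
c_j'(t)=-\imath\Delta c_j(t)-g^2\sum_{l=1}^K\int_0^tG(x_j-x_l,t-s)\,c_l(s)\,\dd s,
\end{equation}
where $G(x,t)=\frac1{2\pi}\int_{-\infty}^{\infty}\ee^{\imath(kx-\omega(k)t)}\,\dd k$. Its \emph{state} is
\begin{equation}\label{eq:state}
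\rho(t)=\sum_{j,l=1}^K c_j(t)\overline{c_l(t)}\,\ket{j}\bra{l}+\Bigl(1-\sum_{j=1}^K|c_j(t)|^2\Bigr)\ket{0}\bra{0},
\end{equation}
where $\ket{j}$ means that atom $j$ is excited and $\ket{0}$ that no atom is.
\end{definition}

The conditions on $\omega$ say that it is nonconstant and bounded below. The integral $G$ converges as an improper integral for $t>0$, and $G(x,t)=O(t^{-1/d})$ by van der Corput's lemma~\cite[Chapter~VIII]{Ste93}. So the kernel is locally integrable and Eq.~\eqref{eq:volterra} has a unique solution.

We need only the short-time behaviour of the \emph{coherences} $r_j(t)=\bra{j}\rho(t)\ket{1}$ for $2\le j\le K$. Put
\[
T=t^{-1/(d-1)},\qquad
\nu(x)=(d-1)\,\omega_d\Bigl(\frac{|x|}{d\,\omega_d}\Bigr)^{d/(d-1)},\qquad
\nu_j=\nu(x_j-x_1).
\]

\begin{lemma}\label{lem:short}
For each $j\ge2$ there is a complex number $a_j\ne0$ such that, as $t\to0^+$,
\[
r_j(t)=a_j\,T^{1/2-2d}\,\ee^{\imath\nu_jT}\bigl(1+O(1/T)\bigr),\qquad
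\frac{r_j'(t)}{r_j(t)}=-\frac{\imath\nu_j}{d-1}\,T^d\bigl(1+O(1/T)\bigr).
\]
\end{lemma}
\begin{proof}
Say that a function of $t$ has \emph{type} $(\beta,\nu)$ if it has a full asymptotic expansion $T^{-\beta}\ee^{\imath\nu T}(\gamma_0+\gamma_1T^{-1}+\cdots)$ as $t\to0^+$, with $\gamma_0\ne0$.

Fix $x\ne0$. The substitution $k=Ty$ gives
\[
G(x,t)=\frac{T}{2\pi}\int\ee^{\imath T\chi(y,1/T)}\,\dd y,\qquad
\chi(y,s)=xy-\sum_{i=0}^d\omega_is^{d-i}y^i .
\]
Since $d$ is even, $\chi(\cdot,0)$ has exactly one real critical point. It is nondegenerate, with critical value $\nu(x)$. Outside a fixed neighbourhood of it, $|\partial_y\chi|\asymp(1+|y|)^{d-1}$ uniformly for small $s$. After a smooth cutoff, repeated integration by parts shows that this region contributes less than every power of $1/T$. Inside the neighbourhood we apply stationary phase with the parameter $s$~\cite[Theorem~7.7.6]{Hor90}. It gives $T^{-1/2}\ee^{\imath T\chi_0(s)}$ times a full expansion in $1/T$ with nonzero leading coefficient. The critical value $\chi_0(s)$ and the coefficients are smooth in $s$. Expanding them at $s=0$ and setting $s=1/T$ shows that $G(x,\cdot)$ has type $(-\frac12,\nu(x))$.

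In the variable $T$, integration over $(0,t)$ becomes integration over $(T,\infty)$ against $(d-1)T^{-d}\,\dd T$. By parts, it sends type $(\beta,\nu)$ with $\beta\ge-\frac12$ and $\nu>0$ to type $(\beta+d,\nu)$, and it multiplies $\gamma_0$ by $\imath(d-1)/\nu$.

Define a matrix function by $\kappa_{jl}(t)=\imath\Delta\,\delta_{jl}+g^2\int_0^tG(x_j-x_l,s)\,\dd s$. Its entries are continuous on $[0,1]$. For $j\ne l$, the entry $\kappa_{jl}$ has type $(d-\frac12,\nu(x_j-x_l))$, and $1*\kappa_{jl}$ has type $(2d-\frac12,\nu(x_j-x_l))$. Integrating Eq.~\eqref{eq:volterra} gives $c=\ket{1}-\kappa*c$. Hence
\[
c'=\sum_{m\ge1}(-1)^m\kappa^{*m}\ket{1},\qquad c=\ket{1}+1*c' .
\]
In particular $c_1'=O(1)$ and $c_1=1+O(t)$.

Let $j\ge2$. The $(j,1)$ entry of $\kappa^{*m}$ is a sum of $K^{m-1}$ scalar convolutions, each with an off-diagonal factor. For a constant $C$, each of them is at most $C^mT^{1/2-d}\,t^{m-1}/(m-1)!$ in modulus. Scalar convolution is commutative, so the additional factor $1$ in $1*c'$ can be attached to that off-diagonal factor. This gives the same bound with $T^{1/2-2d}$ in place of $T^{1/2-d}$. Summing over $m\ge2$,
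\[
c_j'=-\kappa_{j1}\bigl(1+O(t)\bigr),\qquad c_j=-(1*\kappa_{j1})\bigl(1+O(t)\bigr).
\]
Both claims follow, because $r_j=c_j\overline{c_1}$ and $t\le1/T$ for $t\le1$.
\end{proof}

\begin{example}[Three atoms at a band edge]\label{ex:main}
Let $\omega(k)=k^2/4$, $g=1$, $\Delta=0$ and $(x_1,x_2,x_3)=(0,1,1+\sqrt2)$. Then $G(x,t)=(\imath\pi t)^{-1/2}\ee^{\imath x^2/t}$ is the free Schr\"odinger propagator, and
\[
r_j(t)=(\imath\pi)^{-1/2}\,x_j^{-4}\,t^{7/2}\,\ee^{\imath x_j^2/t}\bigl(1+O(t)\bigr)\qquad(j=2,3).
\]
The ratio $\nu_3/\nu_2=3+2\sqrt2$ is irrational. \qed
\end{example}

\section{Signal Temporal Logic}\label{S4}
We use the logic of~\cite{XMGY21}.

\begin{definition}
STL formulas are generated by
\[
\phi::=\Phi\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\ntl^{\I}\phi_2 .
\]
Here $\I\subset[0,\infty)$ is a bounded interval with rational endpoints. An atomic proposition $\Phi$ states that a \emph{signal} lies in a given interval with rational or infinite endpoints. A signal is a $\mathbb{Q}$-polynomial in the real and imaginary parts of the entries of $\rho$.
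\end{definition}

\begin{definition}
An atomic proposition holds at time $t$ if $\rho(t)$ satisfies it, and the Boolean connectives have their usual meaning. The formula $\phi_1\ntl^{\I}\phi_2$ holds at $t$ if there is a \emph{witness} $t'\in t+\I$ such that $\phi_2$ holds at $t'$ and $\phi_1$ holds throughout $[t,t')$. \emph{Model checking} asks whether a given formula holds at time $0$.
\end{definition}

Our reduction reads only $r_2$ and $r_3$. The numbers $2\operatorname{Re}r_j$ and $2\operatorname{Im}r_j$ are differences of measurement probabilities, for the vectors $(\ket1\pm\ket j)/\sqrt2$ and $(\ket1\pm\imath\ket j)/\sqrt2$ respectively. In~\cite{XMGY21} the variables of a signal are the probabilities of classical states. To match that syntax, one can adjoin a constant, uniformly distributed register that selects one of these four measurement bases. The state becomes $\frac14\bigoplus_bU_b\rho(t)U_b^\dag$ for four fixed unitaries $U_b$, and its diagonal determines $r_2$ and $r_3$ linearly.

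Quantifier elimination over the reals is effective~\cite{BPR06}. So every condition on $\rho$ built from rational constants, arithmetic, rational powers and comparisons can be converted into a Boolean combination of atomic propositions. We use such conditions as formulas.

Until the end of Section~\ref{S6}, fix a dispersive waveguide system with $K\ge3$ for which
\begin{equation}\label{eq:theta}
\theta=\frac{\nu_3}{\nu_2}=\Bigl|\frac{x_3-x_1}{x_2-x_1}\Bigr|^{d/(d-1)}\quad\text{is irrational.}
\end{equation}
Fix also a rational $\varepsilon>0$, and write $\ntl$ for $\ntl^{[0,\varepsilon]}$. Define
\[
\Rec(\psi):=\neg\bigl((\neg\psi)\ntl(r_2\ne0)\bigr).
\]
We have $r_2(0)=0$, and $r_2(t)\ne0$ for all small $t>0$. Hence, if $\psi$ is false at time $0$, then $\Rec(\psi)$ holds at time $0$ exactly when $\psi$ holds at arbitrarily small positive times.

Call a time a \emph{tick} if $r_2$ is real and positive at that time.

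\begin{corollary}\label{cor:ticks}
The ticks in some interval $(0,t_*)$ form a strictly decreasing sequence $(t_n)_{n\ge n_0}$ tending to $0$. There are reals $\lambda>0$ and $\varphi$ such that, at time $t_n$,
\[
X:=|r_2|^{-2/(4d-1)}=\lambda n+O(1),\qquad
\zeta:=\frac{r_3}{|r_3|}=\ee^{2\pi\imath(\theta n+\varphi)}+O(1/n).
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:short}, a continuous argument of $r_2$ equals $\nu_2T+\arg a_2+O(1/T)$ and is strictly decreasing for small $t$. Let $t_n$ be the time at which it equals $2\pi n$. At that time $T=(2\pi n-\arg a_2)/\nu_2+O(1/n)$. Substituting this into Lemma~\ref{lem:short} gives both estimates.
\end{proof}

We call $t_n$ ``tick $n$''. Note that the index \emph{decreases} as time advances.

\section{Encoding Diophantine Equations}\label{S5}
A \emph{test} is a pair $(f,h)$ of functions of a real variable $z>0$. The function $f$ is a finite $\mathbb{Q}$-linear combination of rational powers of $z$, and $h(z)=\gamma z^{-\beta}$ for positive rationals $\gamma$ and $\beta$. A number $z$ \emph{passes the test with slack $C$} if $\|f(z)\|\le C\,h(z)$.

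\begin{proposition}\label{prop:tests}
From a system $\Sigma$ as in Theorem~\ref{thm:h10} one can compute finitely many tests and an integer $D\ge1$ with the following properties.
\begin{enumerate}
\item If arbitrarily large $z$ pass all tests with slack $2$, then $\Sigma$ has an integer solution.
\item If $\Sigma$ has an integer solution, then for every sufficiently large multiple $B$ of $D$, some $z\in[B-1,B+1]$ passes all tests with slack $\frac12$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let the unknowns be $y_0,\dots,y_\ell$, and put $E=3^\ell$, $A=3E+3$ and $D=(2A)!$. We shall store a solution as $z^A=B^A+\sum_iy_iB^{3^i}$. For $1\le m\le2E+1$ define
\[
U_m(z)=\frac{A}{A-m}\,z^{A-m},\qquad V_m(z)=\frac{2A^2}{(2A-m)(A-m)}\,z^{2A-m}.
\]

\emph{Reading digits.}
Suppose that $B$ is a large multiple of $D$, that $N=O(B^{E+1/2})$ is an integer, and that
\begin{equation}\label{eq:form}
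z^A=B^A+N+O(B^{-2A}).
\end{equation}
For $1\le s\le2A$ the binomial series gives
\[
z^s=B^s+\frac sA\,NB^{s-A}+\frac{s(s-A)}{2A^2}\,N^2B^{s-2A}+O\bigl(|N|^3B^{s-3A}+B^{-A}\bigr).
\]
Since $D$ divides $B$, the first term contributes an integer to $U_m(z)$, and the first two terms contribute integers to $V_m(z)$. Therefore
\begin{equation}\label{eq:digits}
U_m(z)\equiv\frac N{B^m}+O(B^{-2}),\qquad V_m(z)\equiv\frac{N^2}{B^m}+O(B^{-2}),\qquad \frac1z=\frac1B+O(B^{-2}).
\end{equation}

\emph{The tests.}
For each equation $P=0$ of $\Sigma$, obtain $f_P$ from $2P$ by replacing the monomials $1$, $y_i$, $y_i^2$ and $y_iy_j$ (for $i<j$) by $1/z$, $U_{3^i+1}$, $V_{2\cdot3^i+1}$ and $\frac12V_{3^i+3^j+1}$, respectively. Thus $f_P$ is an integer combination of the functions in~\eqref{eq:digits}. The tests are:
\begin{itemize}
\item[(T1)] $(z/D,\;z^{E+3/2-A})$ and $(z^A,\;z^{-2A})$;
\item[(T2)] $(U_{m+1},\;z^{-3/4})$ for $m\in\{3^0,\dots,3^\ell\}$;
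\item[(T3)] $(U_{m+1},\;\frac1{4z})$ for all other $m$ with $0\le m\le E$;
\item[(T4)] $(f_P,\;\frac1{4z})$ for each equation $P=0$ of $\Sigma$.
\end{itemize}

\emph{Proof of~1.}
Let $z$ be large and pass all tests with slack $2$. Let $B$ be the multiple of $D$ nearest to $z$. By~(T1), $z-B=O(B^{E+3/2-A})$, and~\eqref{eq:form} holds with an integer $N=O(B^{E+1/2})$. Write $N=\sum_{m=0}^Eb_mB^m$ with integers $|b_m|\le B/2$.

Suppose that $b_0,\dots,b_{m-1}$ are $O(B^{1/4})$. Then~\eqref{eq:digits} gives
\begin{equation}\label{eq:onedigit}
U_{m+1}(z)\equiv b_m/B+O(B^{-7/4}).
\end{equation}
So (T2) forces $b_m=O(B^{1/4})$, and (T3) forces $|b_m|\le\frac12+o(1)$, that is, $b_m=0$. By induction, $N=\sum_iy_iB^{3^i}$ with integers $y_i=O(B^{1/4})$.

The sums $3^i+3^j$ with $i\le j$ are distinct. In $N^2$, the coefficient of $B^{3^i+3^j}$ is therefore $y_i^2$ if $i=j$, and $2y_iy_j$ otherwise. All these coefficients are $O(B^{1/2})$. Applying~\eqref{eq:digits} again, we get
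\begin{equation}\label{eq:value}
f_P(z)\equiv 2P(y)/B+O(B^{-3/2}).
\end{equation}
Since $P(y)=O(B^{1/2})$, test (T4) gives $|2P(y)|\le\frac12+o(1)$. Hence $P(y)=0$ for every equation of $\Sigma$.

\emph{Proof of~2.}
Fix a solution $y$. Put $N=\sum_iy_iB^{3^i}$ and $z=(B^A+N)^{1/A}$. Then $z^A$ is an integer and $z=B+O(B^{E+1-A})$, and~\eqref{eq:onedigit} and~\eqref{eq:value} hold. Thus $\|f(z)\|=o(h(z))$ for every test as $B\to\infty$.
\end{proof}

\section{Checking STL Formulas with Dispersion}\label{S6}
We now express the tests $(f_j,h_j)$ of Proposition~\ref{prop:tests} in STL. Negating $f_j$ or adding $1$ to it does not change $\|f_j\|$, so we may assume $f_j(z)\ge1$ for large $z$. Choose a positive integer $M$ such that every exponent in every test has absolute value at most $M/2$.

With $X$ and $\zeta$ as in Corollary~\ref{cor:ticks}, define the following functions of the state:
\begin{gather*}
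\sigma=X^{1/200},\qquad z=\sigma^{1/M},\qquad \xi=\zeta\,(1+\imath\sigma^{-100}),\qquad w=\frac{\operatorname{Im}\xi}{2\pi},\\
\delta=\frac{\sigma^{-160}}{2\pi},\qquad u=\frac{\sigma^{-161}}{2\pi},\qquad \eta=\frac{\sigma^{-163}}{2\pi}.
\end{gather*}
Here $w$ measures a phase, $\delta$ is the size of a window around phase zero, $u$ is a step length, and $\eta$ is a tolerance. By the choice of $M$, as $\sigma\to\infty$,
\begin{equation}\label{eq:sizes}
f_j(z),\quad zf_j'(z),\quad 1/h_j(z)\quad\text{are all } O(\sigma^{1/2}).
\end{equation}

Each of the following predicates requires that $r_2$ is real and positive, that $r_3\ne0$, and that $\operatorname{Re}\xi>0$. In particular it is false except at ticks. Their further conditions are:
\begin{align*}
\Near&:\ |w|\le3\delta, & \Zero&:\ |w|\le\eta, & \One&:\ |w-u|\le\eta,\\
\Stop&:\ \delta\le w\le2\delta, & \Hit_j&:\ |w/u-f_j(z)|\le h_j(z).
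\end{align*}
The factor $2\pi$ cancels in each condition, so these predicates are STL formulas. At ticks of large index, each of them implies $\Near$, and $\Zero$ excludes $\One$. Put
\begin{align*}
\psi&:=\Zero\wedge\Bigl((\Zero\vee\neg\Near)\ntl\bigl(\One\wedge\textstyle\bigwedge_j((\neg\Stop)\ntl\Hit_j)\bigr)\Bigr),\\
\phi_\Sigma&:=\Rec(\psi)\wedge\Rec(\One).
\end{align*}
The formula $\psi$ asks for two consecutive visits to the window, at phases about $0$ and $u$. We shall see that the following visits must then be at about $2u,3u,\dots$. So $\Hit_j$ can be reached only if $f_j(z)$ is close to an integer.

The phase of $\xi$ at tick $n$ is described by the function
\[
\Psi(x)=\theta x+\varphi+\frac{(\lambda x)^{-1/2}}{2\pi}.
\]
Its last term comes from the factor $1+\imath\sigma^{-100}$ and makes the rotation number drift. For $x\asymp\sigma^{200}$ we have
\begin{equation}\label{eq:drift}
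|\Psi'(x)-\theta|\asymp\sigma^{-300},\qquad \Psi''(x)\asymp\sigma^{-500}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\sigma,\delta,u,\eta,z$ be evaluated at tick $n$, and let $\alpha=-\Psi'(n)$. The following hold as $n\to\infty$, uniformly for integers $0\le m\le\sigma^{162}$.
\begin{enumerate}
\item $\Psi(n-m)=\Psi(n)+m\alpha+o(\eta)$.
\item From tick $n$ to tick $n-m$, the values $\sigma,\delta,u,\eta,h_j(z)$ change by a factor $1+O(\sigma^{-38})$, and $f_j(z)$ changes by $O(\sigma^{-37})$.
\item Let $w_m$ be the value of $w$ at tick $n-m$. If that tick satisfies $\Near$, then $\Psi(n-m)\equiv w_m+o(\eta)$. Conversely, if $\Psi(n-m)\equiv y$ with $|y|\le2\delta$, then it satisfies $\Near$ and $w_m=y+o(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:drift}, the Taylor remainder in part~1 is $O(m^2\sigma^{-500})=O(\sigma^{-176})$. By Corollary~\ref{cor:ticks}, $X=\sigma^{200}$ changes by $O(m+1)$. Together with~\eqref{eq:sizes}, this gives part~2. Finally, $1+\imath X^{-1/2}=\exp(\imath X^{-1/2})+O(1/X)$. So Corollary~\ref{cor:ticks} gives $\xi=\ee^{2\pi\imath\Psi(n-m)}+O(\sigma^{-200})$ at tick $n-m$. Part~3 follows from $\sin y=y+O(y^3)$.
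\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\phi_\Sigma$ holds at time $0$, then $\Sigma$ has an integer solution.
\end{lemma}
\begin{proof}
Choose a tick of arbitrarily large index that satisfies $\One$, and an earlier time at which $\psi$ holds. The chosen tick violates $\Zero\vee\neg\Near$, so the witness of the outer until in $\psi$ comes no later than it. Let $n$ be the last tick before that witness to satisfy $\Zero$, and let the witness be tick $n-q$. Then $n$ can be made arbitrarily large, $q\ge1$, and
\begin{equation}\label{eq:first}
\text{no tick $n-m$ with $0<m<q$ satisfies $\Near$.}
\end{equation}
We use Lemma~\ref{lem:local} and its notation at this $n$. Since tick $n$ satisfies $\Zero$, we have $\|\Psi(n)\|=O(\eta)$.

By Lemma~\ref{lem:approx}(1), some $1\le m\le1/\delta$ has $\|m\alpha\|\le\delta$. Tick $n-m$ then satisfies $\Near$, and so $q\le1/\delta$. As tick $n-q$ satisfies $\One$, we obtain $q\alpha\equiv v$ for a real number $v=u+O(\eta)$.

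Put $i_*=\lceil3\sigma/2\rceil$. Then $i_*q\le\sigma^{162}$, and Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:ap}
w_{iq}=iu+O(\sigma\eta)=u\bigl(i+O(1/\sigma)\bigr)\qquad(0\le i\le i_*),
\end{equation}
with $\Near$ true at all these ticks. In particular $w_{i_*q}=(\frac32+o(1))\delta$, so tick $n-i_*q$ satisfies $\Stop$.

Fix $j$. The witness of $(\neg\Stop)\ntl\Hit_j$ is thus a tick $n-m$ with $q\le m\le i_*q$. By~\eqref{eq:sizes}, it has $w_m=o(\delta)$. Write $m=iq+m'$ with $0\le m'<q$. Then
\[
\Psi(n-m')\equiv w_m-iv+o(\eta),
\]
and the right-hand side has modulus at most $(\frac32+o(1))\delta$. So tick $n-m'$ satisfies $\Near$, and~\eqref{eq:first} forces $m'=0$. Now $\Hit_j$ and~\eqref{eq:ap} give
\[
|f_j(z)-i|\le h_j(z)+O(1/\sigma)\le2h_j(z).
\]
Here $z$ is the value at tick $n$, which is the same for all $j$. Hence arbitrarily large $z$ pass all tests with slack $2$, and Proposition~\ref{prop:tests} applies.
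\end{proof}

For the converse we have to find the required progression in the given trajectory. We do this where the drifting rotation number passes close to a suitable fraction.

\begin{lemma}[Completeness]\label{lem:complete}
If $\Sigma$ has an integer solution, then $\phi_\Sigma$ holds at time $0$.
\end{lemma}
\begin{proof}
\emph{Choosing the scale.}
Take a large $R$ from Lemma~\ref{lem:approx}(2). Let $B$ be a multiple of $D$ nearest to $R^{1/(150M)}$, and let $z\in[B-1,B+1]$ pass all tests with slack $\frac12$. Put $\sigma=z^M$, and define $\delta,u,\eta$ from this $\sigma$ as above. Then $R\asymp\sigma^{150}$, so there is a constant $\gamma>0$ with
\begin{equation}\label{eq:bad}
\|m\theta\|\ge\gamma\sigma^{-150}\qquad(1\le m\le\sigma^{149}).
\end{equation}
Let $I=[\sigma^{200}/\lambda,\;(1+\sigma^{-3})\sigma^{200}/\lambda]$ and $J=-\Psi'(I)$. By~\eqref{eq:drift}, $J$ is an interval of length $\asymp\sigma^{-303}$, and its points lie within $O(\sigma^{-300})$ of $-\theta$.

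\emph{Choosing the period.}
We claim that the middle third of $J$ contains a reduced fraction $p/q$ with $q\le\sigma^{155}$. Otherwise it lies between two neighbours $p'/q'$ and $p''/q''$ with denominators at most $\sigma^{155}$, labelled so that $q'\le q''$. Lemma~\ref{lem:approx}(3) gives $q''\asymp\sigma^{155}$ and $q'q''=O(\sigma^{303})$. Hence $q'=O(\sigma^{148})$, and
\[
\|q'\theta\|\le q'\Bigl(O(\sigma^{-300})+\frac1{q'q''}\Bigr)=O(\sigma^{-152}).
\]
This contradicts~\eqref{eq:bad} and proves the claim. Since $\|q\theta\|=O(q\sigma^{-300})$, the bound~\eqref{eq:bad} also gives $q>\sigma^{149}$.

\emph{Choosing the step.}
Take integers $p_1,q_1$ with $p_1q-pq_1=1$ and $1/u\le q_1<1/u+q$. Put $s=\lceil\sigma^3\rceil$, $p_2=sp_1+p$ and $q_2=sq_1+q$. Then $q_2\asymp\sigma^{164}$, and $p_2/q_2$ is reduced because $p_1q_2-p_2q_1=1$. Moreover
\begin{equation}\label{eq:step}
q\,\frac{p_2}{q_2}-p=\frac1{q_1+q/s}=u+O(qu^2)=u+O(\sigma^{-167}).
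\end{equation}
So $p_2/q_2$ is within $O(u/q)=O(\sigma^{-310})$ of $p/q$, and it belongs to $J$. Let $x\in I$ satisfy $-\Psi'(x)=p_2/q_2$.

\emph{Choosing the first tick.}
For the $q_2$ integers $n\in[x,x+q_2)$, Taylor's formula gives
\[
\Psi(n)=\Psi(x)-(n-x)\frac{p_2}{q_2}+O(\sigma^{-172}).
\]
Modulo $1$, the main terms are $q_2$ equally spaced points. So one of these integers $n$ has $\|\Psi(n)\|=O(\sigma^{-164})=o(\eta)$. For this $n$ we have $\alpha=-\Psi'(n)=p_2/q_2+O(\sigma^{-336})$. By~\eqref{eq:step}, $v:=q\alpha-p=u+o(\eta)$.

\emph{Verifying the formula.}
At tick $n$ we have $X=\sigma^{200}(1+O(\sigma^{-3}))$. So the values of $\sigma,\delta,u,\eta,z$ at that tick differ from the chosen ones by a factor $1+O(\sigma^{-3})$. This changes $u$ by $o(\eta)$, and it changes $f_j(z)$ and $h_j(z)$ by $o(1/\sigma)$. These changes are absorbed by the error terms below. Lemma~\ref{lem:local} gives
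\[
\Psi(n-m)\equiv\frac{mp}{q}+\frac mq\,v+o(\eta)\qquad(0\le m\le\sigma q/2).
\]
If $q\nmid m$, then $\|\Psi(n-m)\|\ge1/q-\delta>4\delta$. Such a tick $n-m$ satisfies neither $\Near$ nor $\Stop$. If $m=iq$, then tick $n-m$ satisfies $\Near$, with
\[
w_m=iv+o(\eta)=u\bigl(i+o(1/\sigma)\bigr).
\]
None of these ticks satisfies $\Stop$, since $i\le\sigma/2$. Tick $n$ satisfies $\Zero$, and tick $n-q$ satisfies $\One$. Let $i_j$ be the integer nearest to $f_j(z)$, so that $1\le i_j\le\sigma/2$. Since $|i_j-f_j(z)|\le h_j(z)/2$ and $1/\sigma=o(h_j(z))$, tick $n-i_jq$ satisfies $\Hit_j$.

All these ticks tend to time $0$ as $R\to\infty$, so the time bound $\varepsilon$ is met. Thus $\psi$ holds at tick $n$ and $\One$ holds at tick $n-q$. Both therefore hold at arbitrarily small positive times.
\end{proof}

The formula $\phi_\Sigma$ is computable from $\Sigma$, $d$ and $\varepsilon$ alone. Theorem~\ref{thm:h10} and Lemmas~\ref{lem:sound} and~\ref{lem:complete} now give the main result.

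\begin{theorem}\label{thm:main}
Fix a dispersive waveguide system with at least three atoms that satisfies~\eqref{eq:theta}, such as that of Example~\ref{ex:main}, and fix a rational $\varepsilon>0$. It is undecidable whether a given STL formula holds at time $0$. This remains true when every until operator has the interval $[0,\varepsilon]$ and until operators are nested at most three deep.
\end{theorem}

\section{Checking STL Formulas without Dispersion}\label{S7}
In a waveguide without dispersion, photons travel to the left or to the right at unit speed. The kernel is then $G(x,t)=\boldsymbol{\delta}(t-x)+\boldsymbol{\delta}(t+x)$, where $\boldsymbol{\delta}$ is the Dirac distribution. Eq.~\eqref{eq:volterra} becomes a retarded equation of the kind studied in~\cite{MiK74}.

\begin{definition}
A \emph{dispersionless waveguide system} consists of distinct reals $x_1,\dots,x_K$ and reals $g$ and $\Delta$. Its state is given by~\eqref{eq:state}, where $c(t)=0$ for $t<0$, $c(0)=\ket1$, and $c$ is the continuous solution on $[0,\infty)$ of
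\begin{equation}\label{eq:delay}
c_j'(t)=-(\imath\Delta+g^2)\,c_j(t)-g^2\sum_{l\ne j}c_l(t-|x_j-x_l|).
\end{equation}
\end{definition}

Delays and timed until operators both shift the time variable, which creates transcendental coefficients. We therefore work in the ring $\EE$ of finite sums
\begin{equation}\label{eq:ring}
f(t)=\sum_{(\alpha,\beta)}p_{\alpha,\beta}(t)\,\ee^{\alpha t+\beta},\qquad \alpha,\beta\in\A,\quad p_{\alpha,\beta}\in\A[t],
\end{equation}
taken over distinct pairs $(\alpha,\beta)$. This ring is effectively closed under complex conjugation, differentiation, algebraic shifts of $t$, and integration from an algebraic point.

\begin{lemma}\label{lem:signs}
Assume Conjecture~\ref{conj}. Given finitely many real-valued functions in $\EE$ and a compact rational interval, one can compute the ordered partition of the interval into finitely many points and open intervals determined by their isolated zeros, together with the sign of each function on each part.
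\end{lemma}
\begin{proof}
\emph{Algebraic zeros.}
Let $f$ be a formally nonzero sum~\eqref{eq:ring}, with an algebraic zero $\tau$. By Theorem~\ref{thm:lw}, either two of the numbers $\alpha\tau+\beta$ coincide, or all $p_{\alpha,\beta}(\tau)$ vanish. This leaves a computable finite set of candidates $\tau$, and it shows that $f$ is not the zero function. The same theorem lets us decide which derivatives of $f$ vanish at an algebraic point. Taylor's formula then gives a rational neighbourhood of that point containing no other zero of $f$.

\emph{Transcendental zeros.}
Let $\mu_1,\dots,\mu_k$ be a $\mathbb{Z}$-basis of the additive group generated by all the $\alpha$ and $\beta$ in the input and their complex conjugates. By the previous paragraph, the input lies in a copy of the ring of polynomials over $\A$ in $t$ and in the $2k$ invertible variables $\ee^{\mu_it},\ee^{\mu_i}$. This ring has effective unique factorisation.

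Two coprime elements of it have no common transcendental zero $\tau$. Indeed, the $2k$ numbers $\mu_i\tau,\mu_i$ would be linearly independent over $\mathbb{Q}$. By Conjecture~\ref{conj}, the point with coordinates $\tau,\ee^{\mu_i\tau},\ee^{\mu_i}$ would have transcendence degree at least $2k$. But it would lie on a variety over $\A$ of dimension at most $2k-1$.

Let $f$ be an irreducible factor of a nonzero input function. If $f$ divides $f'$, then $f$ has no zeros, by uniqueness for linear differential equations. Otherwise its transcendental zeros are simple. If $\bar f$ is not an associate of $f$, then $f$ has no real transcendental zero. Otherwise $\bar f=\gamma\,\ee^{\alpha t+\beta}f$ for some $\alpha,\beta,\gamma\in\A$. In that case $\tilde f=\gamma^{1/2}\ee^{(\alpha t+\beta)/2}f$ is real-valued, because $\tilde f^2=|f|^2$.

Remove the neighbourhoods of the real algebraic zeros. Each remaining zero is irrational and is a simple zero of exactly one $\tilde f$, counting associates once. Subdivision with bounds on derivatives, as in~\cite[Algorithm~1]{XMGY21}, isolates and separates these zeros. The factorisations show which input functions vanish at each of them. All other signs are nonzero and can be found numerically.
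\end{proof}

\begin{theorem}\label{thm:delay}
Under Conjecture~\ref{conj}, STL model checking is decidable for dispersionless waveguide systems with algebraic parameters, with both the system and the formula as input.
\end{theorem}
\begin{proof}
The truth of a formula at time $0$ depends only on the state on $[0,H)$, where $H$ is any integer exceeding the sum of the right endpoints of its time intervals. Call a nonnegative integer combination of the distances $|x_j-x_l|$ a \emph{breakpoint}. There are finitely many breakpoints below $H$, and they are algebraic.

Between two consecutive breakpoints, each delayed term in~\eqref{eq:delay} either vanishes or refers to a single earlier interval between breakpoints. By induction and variation of constants, $c$ is given on each such interval by computable elements of $\EE$. The same is true of every signal.

Let $L$ be a common denominator of the endpoints of the time intervals. Collect the functions $t-b$ for breakpoints $b<H$. For each atomic proposition, add the differences between the pieces of its signal and the finite endpoints of its interval. Replace $t$ by $t+i/L$ in all these functions, for $0\le i<HL$, and apply Lemma~\ref{lem:signs} on $[0,1/L]$. As in~\cite{ORW09}, the translates of the resulting partition, with the multiples of $1/L$ added as cut points, partition $[0,H)$. Every atomic proposition has a known constant truth value on each part.

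An increasing bijection of $[0,\infty)$ that commutes with the shift by $1/L$ preserves the semantics of the formula. We may therefore replace the cut points in $(0,1/L)$ by rationals in the same order. The bottom-up interval operations of~\cite[Section~6]{XMGY21} then evaluate the formula in rational arithmetic.
\end{proof}

\begin{example}
Keep the positions, coupling and detuning of Example~\ref{ex:main}, but remove the dispersion. The dynamics still has memory, since a photon emitted by the first atom can return to it after two time units. By Theorem~\ref{thm:delay}, STL model checking is decidable for this system under Conjecture~\ref{conj}. With the dispersion $k^2/4$ it is undecidable, by Theorem~\ref{thm:main}. \qed
\end{example}

\section{Concluding Remarks}\label{S8}
We have shown that exact, time-bounded STL model checking cannot be extended from QCTMCs to any class of non-Markovian models that contains Example~\ref{ex:main}. Under Schanuel's conjecture it does extend to dispersionless waveguides with one excitation and algebraic parameters.

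The undecidability proof uses exact comparisons and the infinitely many oscillations near time $0$, which come from the unbounded group velocity of a polynomial dispersion. It says nothing against verification up to a positive tolerance. We leave the following questions open:
\begin{itemize}
\item Is time-bounded STL decidable, perhaps under a transcendence conjecture, for Lorentzian or band-limited environments?
\item What happens with two atoms, or when the ratio in~\eqref{eq:theta} is rational?
\item For Example~\ref{ex:main}, is it decidable whether a single atomic proposition holds at some time in $[0,1]$?
\end{itemize}

\end{document}
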